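# Economic Model Predictive Control without terminal constraint: exact stabilization of an optimal orbit of unknown period

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that Economic Model Predictive Control with a fixed finite horizon can converge exactly to an optimal periodic orbit, without terminal constraint and without being given the orbit or its period. The controller minimizes the average economic cost of a predicted trajectory of free length, with a penalty on the distance from its last state to the current state. The assumptions are strict dissipativity with a Lipschitz storage function, a quantitative local controllability condition and finite-time reachability. For a large enough penalty and horizon $N$, the orbit is asymptotically stable, the average cost is exactly optimal, and the transient excess cost is within a factor $1+O(1/N)$ of the best possible. A weighted variant is exact with a horizon determined only by the reachability time, the local controllability time and a bound on the period. Two limits are proved for memoryless schemes whose objective is continuous and monotone in the predicted costs. They cannot be exact in general with a horizon shorter than the period, and any countable family of them fails on some smooth problem whose optimal regime is quasi-periodic.

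## 1 Introduction

Economic Model Predictive Control (EMPC) optimizes an operating cost directly, instead of tracking a target computed by an upper layer [2]. The best regime may be a steady state, but it may also be a periodic orbit whose shape and period are not known in advance. Ideally, the controller would find this regime by itself and settle on it with no residual loss.

Alamir and Pannocchia [1] asked for a formulation that combines a horizon comparable to the reachability time, no terminal constraint and no knowledge of the optimum. They add the penalty $\alpha\|x^+-x\|$ to the stage cost and put a large weight on the last stage. Their result is convergence to a neighborhood of the best steady state. The penalty is designed to suppress oscillations, including profitable ones.

For periodic regimes, the available results fall into three groups.

- **The orbit is known.** Terminal conditions built from it give asymptotic stability [16, 10]. For steady states, an end penalty built from the optimal multiplier is enough [15].
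- **No terminal ingredient is used.** The guarantees then contain an error that vanishes only as the horizon tends to infinity. This is so for steady states [6], for the multi-step scheme of [12], which needs the period, and for discounted schemes [14, 13], which do not.
- **An orbit is optimized online under a periodicity constraint.** Houska and Müller [8] force the prediction to return to the current state after a fixed number of steps. Convergence to the optimum can then fail, as discussed in [9]. Köhler, Müller and Allgöwer [9] match a locally optimal orbit of given period, using terminal ingredients and memory states. Gutekunst, Bock and Potschka [7] also optimize the period and prove convergence, but drive the transient by a regularization that penalizes non-periodicity.

The present paper extends the penalty of [1] from one step to a whole trajectory. Only the gap between the two ends is penalized, the length is free, and the cost is divided by that length. A closed orbit therefore pays no penalty. The construction can also be read as a penalized version of [8] with a free period, as in [7]. Under the assumptions of Section 3, it gives two results.

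1. For every large enough horizon, the closed loop converges to the optimal orbit, has exactly the optimal average cost, and has a nearly optimal transient (Proposition 1).
2. A large weight, in the spirit of [3, 1], can replace the large horizon (Proposition 2). This meets the three requirements of [1], exactly and for periodic operation.

To the author's knowledge, no earlier scheme has been shown to be exact for an unknown period while keeping the economic stage cost and using neither a terminal nor a periodicity constraint. The assumptions are somewhat stronger than those of [12, 14], but linear discounting can remain inexact under them (Section 6).

It is also shown that, for a broad class of memoryless schemes, neither a horizon covering the period nor periodicity itself can be dispensed with (Propositions 3 and 4).

Section 2 defines the two formulations and Section 3 lists the assumptions. Section 4 analyzes the closed loop, Section 5 proves the impossibility results, and Section 6 gives an example.

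## 2 Problem statement and notation

Consider the system

$$x^+=f(x,u),\qquad (x,u)\in\mathcal Z:=\{(x,u)\in\mathbb X\times\mathbb U\mid f(x,u)\in\mathbb X\},$$

with $\mathbb X\subset\mathbb R^n$, $\mathbb U\subset\mathbb R^m$ and economic stage cost $\ell$. The optimal regime is a periodic orbit $(\bar x_i,\bar u_i)\in\mathcal Z$, indexed modulo $p\ge1$, with $\bar x_{i+1}=f(\bar x_i,\bar u_i)$. Its set of states and its average cost are

$$\Pi:=\{\bar x_0,\dots,\bar x_{p-1}\},\qquad \ell^\star:=\frac1p\sum_{i=0}^{p-1}\ell(\bar x_i,\bar u_i).$$

The controller is given none of $p$, $\Pi$ and $\ell^\star$. The notation is as follows.

- An *arc* of length $q\ge0$ consists of states $x_0,\dots,x_q\in\mathbb X$ and inputs $u_0,\dots,u_{q-1}\in\mathbb U$ with $x_{k+1}=f(x_k,u_k)$.
- Closed-loop variables are written $x(t)$ and $u(t)$. The distance from $x$ to $\Pi$ is $d(x,\Pi)$.
- For $0\le a<b\le q$, the *loop cost* of the window $[a,b]$ of an arc is

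$$\Psi(a,b):=\frac1{b-a}\Big[\sum_{k=a}^{b-1}\ell(x_k,u_k)+\alpha\|x_b-x_a\|\Big].\tag{1}$$

For $b=a+1$, this is the penalized stage cost of [1].

**Definition 1 (Exactly optimal trajectory).** A trajectory is exactly optimal if

$$d(x(t),\Pi)\to0\qquad\text{and}\qquad \sup_{T}\Big|\sum_{t=0}^{T-1}\big[\ell(x(t),u(t))-\ell^\star\big]\Big|<\infty .$$

The first formulation has design parameters $(N,\alpha)$:

$$\mathcal P_1(x):\quad \min\ \Psi(0,q)\quad\text{over arcs with } x_0=x,\ \ 2\le q\le N.$$

The second has design parameters $(N,P,\alpha,\gamma)$. It mimics a long trajectory by counting each of two short windows as if it lasted $\gamma$ more steps:

$$\mathcal P_2(x):\quad \min\ \frac{q\,\Psi(0,q)+\gamma\Psi(a,b)+\gamma\Psi(a',b')}{q+2\gamma}.$$

Here the minimum is over arcs with $x_0=x$ and integers $0\le a<b\le a'<b'\le q$ such that

$$a\le N,\qquad \max\{b-a,\ a'-b,\ b'-a',\ q-b'\}\le P.$$

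The prediction in $\mathcal P_2$ thus has at most $N+4P$ steps. In both cases, the first input of a global minimizer is applied. The results of Section 4 hold for every choice among minimizers.

**Remark 1.** The last state is free in $\mathbb X$, and the system need not be able to return to $x$. The price of not knowing the period is an enumeration of lengths. Problem $\mathcal P_1$ splits into $N-1$ independent optimal control problems, and $\mathcal P_2$ into $O(NP^4)$ of them.

## 3 Working assumptions

**Assumption 1 (Continuity and compactness).** The sets $\mathbb X$ and $\mathbb U$ are compact, and $f$ and $\ell$ are continuous.

In particular, $\mathcal P_1(x)$ and $\mathcal P_2(x)$ have minimizers whenever they are feasible.

**Assumption 2 (Strict dissipativity).** There are Lipschitz functions $\lambda:\mathbb X\to\mathbb R$ and $\sigma:\mathbb X\to[0,\infty)$, with $\sigma$ vanishing exactly on $\Pi$, such that on $\mathcal Z$

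$$L(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda(f(x,u))\ge\sigma(x).\tag{2}$$

Their Lipschitz constants are denoted by $L_\lambda$ and $L_\sigma$.

Apart from the Lipschitz requirement, this is the usual condition for optimal periodic operation [14, 10]. The *rotated cost* of a window is $S(a,b):=\sum_{k=a}^{b-1}L(x_k,u_k)\ge0$. It satisfies

$$\sum_{k=a}^{b-1}\big[\ell(x_k,u_k)-\ell^\star\big]=S(a,b)+\lambda(x_b)-\lambda(x_a).\tag{3}$$

So $S$ is the excess economic cost up to a boundary term, and no trajectory has an average cost below $\ell^\star$. Applying (3) to one period shows that $L$ vanishes along the orbit.

**Assumption 3 (Local cost controllability).** There are $M\in\mathbb N$ and $C,\delta>0$ with the following property. For every $x\in\mathbb X$ with $\sigma(x)\le\delta$, there are an arc from $x$ to $\Pi$ and an arc from $\Pi$ to $x$, each of length at most $M$ and rotated cost at most $C\sigma(x)$.

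This is a two-sided form of the cost bounds used for tracking MPC in [5]. It holds in the standard smooth situation.

**Lemma 1.** *Let Assumption 2 hold with $\sigma$ a positive multiple of $d(\cdot,\Pi)^2$. Suppose that the orbit is interior to $\mathbb X\times\mathbb U$, that $f$ and $\ell$ are $C^2$ near it, and that the linearization along it is controllable in $M$ steps from every phase. Then Assumption 3 holds.*

*Proof.* Fix $i$. For $x$ near $\bar x_i$, the implicit function theorem gives $M$-step arcs from $\bar x_{i-M}$ to $x$ and from $x$ to $\bar x_{i+M}$. They depend on $x$ in a $C^2$ way and follow the orbit when $x=\bar x_i$.

Let $s(x)$ be the sum of their rotated costs. By (3), the term $\lambda(x)$ cancels, so $s$ is $C^2$. Since $s\ge0$ and $s(\bar x_i)=0$, we have $s(x)=O(\|x-\bar x_i\|^2)$. Both rotated costs are nonnegative, so each obeys this bound. $\square$

Reachability enters through the set of initial states. Let $A_R(x)$ be the least rotated cost of an arc of length at most $R$ from $x$ to $\Pi$, or $+\infty$ if there is none. Put

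$$\mathbb X_R:=\{x\mid A_R(x)<\infty\},\qquad A(x):=\inf_R A_R(x).$$

Thus $A(x)$ is the best transient cost available to a planner who knows the orbit. For $R\ge M$, the set $\mathbb X_R$ is a neighborhood of $\Pi$ in $\mathbb X$.

## 4 Closed-loop analysis

Throughout this section, Assumptions 1–3 hold, $\alpha>L_\lambda$, and an integer $R\ge M$ is fixed. Let $\bar\sigma:=\max_{\mathbb X}\sigma$, let $\bar V$ bound the rotated cost of all arcs of length at most $R$, and set

$$K:=\max\{1,\ C,\ \bar V/\delta,\ 2\alpha\,\mathrm{diam}(\mathbb X)/\delta\}.$$

The first lemma shows that the penalty absorbs the unknown storage function.

**Lemma 2.** *Let $e(a,b):=\Psi(a,b)-\ell^\star$ and $\pi(y,x):=\alpha\|y-x\|+\lambda(y)-\lambda(x)$. Then*

$$(b-a)\,e(a,b)=S(a,b)+\pi(x_b,x_a),\tag{4}$$

$$(\alpha-L_\lambda)\|y-x\|\le\pi(y,x)\le2\alpha\|y-x\|.\tag{5}$$

*Proof.* Substituting (3) in (1) gives (4). The Lipschitz bound on $\lambda$ gives (5). $\square$

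Exactness will follow from a decrease inequality whose error is proportional to $\sigma(x)$, and hence vanishes on the orbit.

**Lemma 3.** *Consider either formulation. Let $V:\mathbb X\to[0,\infty]$ and $0\le\epsilon\le1/2$. Suppose that whenever $V(x)\le\bar V$, the problem at $x$ is feasible, $V(x)\le K\sigma(x)$, and every minimizer satisfies*

$$S(0,1)+V(x_1)\le V(x)+\epsilon\,\sigma(x).\tag{6}$$

*Then every closed-loop trajectory with $V(x(0))\le\bar V$ is defined for all $t$, is exactly optimal, and satisfies*

$$\sigma(x(t))\le L(x(t),u(t))\le 2K\Big(1-\frac1{2K}\Big)^t\sigma(x(0)),\tag{7}$$

$$\sum_{t=0}^\infty L(x(t),u(t))\le(1+2\epsilon)\,V(x(0)).\tag{8}$$

*Proof.* Since $\sigma(x)\le S(0,1)$, inequality (6) gives

$$V(x_1)\le V(x)-(1-\epsilon)S(0,1)\le\Big(1-\frac1{2K}\Big)V(x).$$

So the set $\{V\le\bar V\}$ is invariant and $V$ decays geometrically. The first inequality also gives $S(0,1)\le2V(x)$, which proves (7). Summing it along the trajectory proves (8), because $(1-\epsilon)^{-1}\le1+2\epsilon$. Exact optimality follows from (3), (7), (8) and compactness of $\mathbb X$. $\square$

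Estimate (7) implies asymptotic stability of $\Pi$, and exponential stability when $\sigma$ is a multiple of $d(\cdot,\Pi)^2$.

A good prediction goes to the orbit, follows it, and finally heads back toward $x$. The best cost of the last part is

$$B(x):=\inf\{S(0,q)+\pi(x_q,x)\mid \text{arcs with } x_0\in\Pi,\ q\ge0\}.$$

The functions $A$ and $B$ are analogues of the barrier functions of weak KAM theory [4]. They satisfy

$$A(x)\le K\sigma(x),\qquad B(x)\le K\sigma(x)\qquad\text{whenever } A(x)\le\bar V.\tag{9}$$

If $\sigma(x)\le\delta$, this is Assumption 3. Otherwise it follows from the definition of $K$, using (5) and an arc of length zero for $B$.

The next lemma uses the cutting argument familiar from [5, 6].

**Lemma 4 (Short, nearly optimal arcs).** *Let $A(x)\le\bar V$, let $\nu\ge\max\{1,2K\bar\sigma/\delta\}$ be an integer, and put $c_1:=(2C+1)K$. Each of the infima $A(x)$ and $B(x)$ is attained up to $c_1\sigma(x)/\nu$ by an arc of length at most $\nu+M$.*

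*Proof.* If $\sigma(x)=0$, arcs of length zero suffice. Otherwise, choose an arc within $K\sigma(x)/\nu$ of the infimum. By (9), its rotated cost is at most $2K\sigma(x)$. If its length is at most $\nu$, we are done. If not, any $\nu$ of its steps contain an index $k$ with

$$\sigma(x_k)\le S(k,k+1)\le 2K\sigma(x)/\nu\le\delta.$$

For $A$, take $k$ among the first $\nu$ steps and replace the part after $x_k$ by the arc from $x_k$ to $\Pi$ of Assumption 3. For $B$, take $k$ among the last $\nu$ steps and replace the part before $x_k$ by the arc from $\Pi$ to $x_k$. The cost increases by at most $2CK\sigma(x)/\nu$. $\square$

**Proposition 1 (Main result: exactness at a finite horizon).** *Let Assumptions 1–3 hold, $\alpha>L_\lambda$ and $R\ge M$. There are $N_0$ and $c$ such that the following holds for all $N\ge N_0$. Every closed-loop trajectory of $\mathcal P_1$ starting in $\mathbb X_R$ is defined for all $t$, is exactly optimal, satisfies (7), and obeys*

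$$\sum_{t=0}^\infty L(x(t),u(t))\le\Big(1+\frac cN\Big)A(x(0)).$$

*Proof.* We apply Lemma 3 with $V=A$, noting that $A\le\bar V$ on $\mathbb X_R$. Let $A(x)\le\bar V$. Take $N\ge\max\{4,4M+2p\}$ so large that $\nu:=\lfloor N/4\rfloor$ is allowed in Lemma 4. Note that $\nu\ge N/8$.

*Upper bound.* Join the two arcs of Lemma 4 by following the orbit for less than one period. The resulting arc starts at $x$ and has length at most $2(\nu+M)+p\le N$. Insert full turns of the orbit until its length lies in $(N-p,N]$. Motion along the orbit has zero rotated cost, and $N-p\ge N/2\ge2$.

Hence $\mathcal P_1(x)$ is feasible. Write its optimal value as $\ell^\star+w$. By Lemma 2,

$$0\le w\le\frac{A(x)+B(x)+16c_1\sigma(x)/N}{N-p}.$$

Now use (9) and $N/(N-p)\le1+2p/N\le2$. With $c_2:=4pK+32c_1$, we get

$$Nw\le A(x)+B(x)+\frac{c_2}N\sigma(x)\le(2K+c_2)\sigma(x).\tag{10}$$

In particular, $3w\le\delta$ once $N\ge3(2K+c_2)\bar\sigma/\delta$.

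*Lower bound.* Consider any minimizer, of length $q$. By (4),

$$S(0,q)+\pi(x_q,x)=qw.$$

There are at least $q/3$ integers $k$ with $1\le k\le q-1$. One of them therefore satisfies $\sigma(x_k)\le S(k,k+1)\le3w$. Applying both halves of Assumption 3 at $x_k$ gives

$$A(x_1)\le S(1,k)+3Cw,\qquad B(x)\le3Cw+S(k,q)+\pi(x_q,x).$$

Adding these inequalities and $S(0,1)$ yields

$$S(0,1)+A(x_1)+B(x)\le qw+6Cw\le Nw+6Cw.$$

Insert (10). The finite term $B(x)$ cancels, which leaves (6) with

$$\epsilon=\frac{c_2+6C(2K+c_2)}N.$$

For $N$ large this is at most $1/2$, and Lemma 3 applies. $\square$

The threshold $N_0$ does not involve any target accuracy, but it depends on the cost through $K$. The second formulation moves this dependence into the weight $\gamma$.

**Proposition 2 (Main result: exactness at the reachability horizon).** *Let Assumptions 1–3 hold, $\alpha>L_\lambda$, $N\ge M$ and $P\ge2M+p$. There are $\gamma_0$ and $c$ such that the following holds for all $\gamma\ge\gamma_0$. Every closed-loop trajectory of $\mathcal P_2$ starting in $\mathbb X_N$ is defined for all $t$, is exactly optimal, satisfies (7) with $R=N$, and obeys*

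$$\sum_{t=0}^\infty L(x(t),u(t))\le\Big(1+\frac c\gamma\Big)A_N(x(0)).$$

*Proof.* We compare $\mathcal P_2$ with two separate problems, one for the head of the prediction and one for its tail:

$$V(x):=\min\{S(0,b)+\gamma e(a,b)\mid x_0=x,\ 0\le a\le N,\ 1\le b-a\le P\},$$

$$W(x):=\min\{\gamma e(0,b)+S(0,q)+\pi(x_q,x)\mid x_0\text{ free},\ 1\le b\le P,\ 0\le q-b\le P\}.$$

Set $V(x)=\infty$ if its problem is infeasible.

Appending one turn of the orbit to an arc that reaches $\Pi$ shows that $V\le A_N$. In particular, $V\le\bar V$ on $\mathbb X_N$. A candidate for $W(x)$ is one turn of the orbit, followed by the arc from $\Pi$ to $x$ if $\sigma(x)\le\delta$ and by nothing otherwise. As for (9), it follows that

$$V(x)\le K\sigma(x),\qquad W(x)\le K\sigma(x)\qquad\text{whenever }V(x)\le\bar V.\tag{11}$$

The constant $K$ does not depend on $\gamma$. Fix $x$ with $V(x)\le\bar V$.

*Cheap windows have both ends near the orbit.* Any window satisfies $\sigma(x_a)\le S(a,b)$ and $\sigma(x_b)\le\sigma(x_a)+L_\sigma\|x_b-x_a\|$. If its length is at most $P$, Lemma 2 gives

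$$\max\{\sigma(x_a),\sigma(x_b)\}\le c_3\,e(a,b),\qquad c_3:=P\max\Big\{1,\frac{L_\sigma}{\alpha-L_\lambda}\Big\}.\tag{12}$$

*Upper bound.* Take minimizers for $V(x)$ and $W(x)$. By (11) and (12), the last state of the first and the initial state of the second both satisfy $\sigma\le c_3K\sigma(x)/\gamma$. This is at most $\delta$ once $\gamma\ge c_3K\bar\sigma/\delta$.

Assumption 3 then joins these two states through the orbit. The connection takes at most $2M+p\le P$ steps and has rotated cost at most $2Cc_3K\sigma(x)/\gamma$. The concatenated arc is feasible for $\mathcal P_2(x)$.

By (4), the objective of $\mathcal P_2(x)$ equals $\ell^\star+E/(q+2\gamma)$, where

$$E:=S(0,q)+\pi(x_q,x)+\gamma e(a,b)+\gamma e(a',b')\ge0.$$

All feasible lengths are at most $Q:=N+4P$. For $\gamma\ge Q/2$, comparison with the concatenated arc shows that every minimizer satisfies

$$\begin{aligned}E&\le\Big(1+\frac Q{2\gamma}\Big)\Big[V(x)+W(x)+\frac{2Cc_3K}\gamma\sigma(x)\Big]\\&\le V(x)+W(x)+\frac{c_4}\gamma\sigma(x),\end{aligned}\tag{13}$$

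where $c_4:=K(Q+4Cc_3)$.

*Lower bound.* The part of a minimizer that starts at $a'$ is feasible for $W(x)$, and $S(b,a')\ge0$. Therefore $E\ge S(0,b)+\gamma e(a,b)+W(x)$. With (13), this gives

$$S(0,b)+\gamma e(a,b)\le V(x)+\frac{c_4}\gamma\sigma(x).\tag{14}$$

Take $\gamma\ge\max\{2c_4,\ 2c_3(K+1)\}$. There are two cases.

- If $a\ge1$, the arc $x_1,\dots,x_b$ with the same window is feasible for $V(x_1)$. Hence $V(x_1)\le S(1,b)+\gamma e(a,b)$, and (14) gives (6) with $\epsilon=c_4/\gamma$.
- If $a=0$, then (11), (12) and (14) give $\sigma(x)\le c_3(K+1)\sigma(x)/\gamma\le\sigma(x)/2$. So $\sigma(x)=0$, and $E=0$ by (11) and (13). Since $q\ge2$, we get $S(0,1)=0$ and $\sigma(x_1)\le S(1,2)=0$. Thus $V(x_1)=0$, and (6) holds again.

Lemma 3 completes the proof. $\square$

Up to the factor $1+c/\gamma$, the transient is as cheap as the best $N$-step approach planned with full knowledge of the orbit.

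### 4.1 Discussion on continuous-time dynamics

The optimal period of a continuous-time plant $\dot x=f(x,u)$ is generally not a multiple of the control updating period. This causes no difficulty if the length $q$ is allowed to be real.

Take the updating period as the unit of time. Let arcs be admissible trajectories of real duration with measurable inputs. Replace the sums in (1), (3), $\ell^\star$ and Definition 1 by integrals, and use (3) as the definition of $S$. Replace (2) by the requirement that along all arcs

$$S(a,b)\ge0,\qquad S(a,a+1)\ge\sigma(x_a).$$

**Corollary 1.** *Let Assumptions 1–3 hold in this sense for an orbit of real period $p>0$. Let $\mathcal P_1$ be solved over real $q\in[2,N]$, with the first time unit of the solution applied, and suppose that its minimum is attained whenever it is feasible. Then Proposition 1 holds, with $L(x(t),u(t))$ replaced by the closed-loop rotated cost over $[t,t+1]$, $t\in\mathbb N$.*

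*Proof.* The proofs of Lemmas 2–4 and Proposition 1 use (2) only through the two displayed inequalities. They never use that $p$ or $q$ is an integer. In particular, for real $q\ge2$, the number of integers in $[1,q-1]$ is $\lfloor q\rfloor-1\ge q/3$. Convergence between updates follows from $\sigma(x(t))\le S(t,t+1)$ along the closed loop. $\square$

## 5 Limits of exactness

The results above need a periodic regime and a horizon that covers its period. This section shows that both restrictions are shared by a large class of formulations. The plants considered here have $\mathcal Z=\mathbb X\times\mathbb U$.

**Definition 2 (Monotone scheme).** A monotone scheme of size $H$ consists of:

- a compact metric space $D$ of decisions;
- continuous maps $z_0,\dots,z_{H-1}:\mathbb X\times D\to\mathcal Z$, called the predicted pairs, with $z_0(x,d)=(x,u_0(x,d))$;
- a continuous function $\Phi:\mathbb X\times D\times\mathbb R^H\to\mathbb R$ that is nondecreasing in each of its last $H$ arguments and strictly increasing in the first of them.

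These data may depend on the plant but not on $\ell$. At state $x$, the scheme applies $u_0(x,d)$, where $d$ minimizes

$$J_\ell(x,d):=\Phi\big(x,d,\ell(z_0(x,d)),\dots,\ell(z_{H-1}(x,d))\big).$$

The class contains $\mathcal P_1$, $\mathcal P_2$ and the formulations of [1, 6, 13, 14]. It excludes controllers with memory and controllers that use derivatives of $\ell$ or ingredients precomputed from $\ell$.

Both proofs rest on one observation, akin to Maskin's monotonicity condition [11]: a minimizer stays a minimizer when $\ell$ is raised only away from its predicted pairs.

**Proposition 3 (The horizon must cover the period).** *For every $p\ge2$ there is a finite plant with the following property. For every monotone scheme of size $H<p$, there is a cost satisfying Assumptions 1–3, with period $p$ and $M=1$, for which some closed-loop trajectory starting on $\Pi$ has average cost $\ell^\star+1/p$.*

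*Proof.* Take two cycles of length $p$ that share a single state $o$. At $o$, the input $u\in\{1,2\}$ selects the cycle. Elsewhere, both inputs advance along the current cycle.

Let $d^\star$ be a minimizer at $o$ for the zero cost, and say that it selects cycle 1. Its predicted pairs involve at most $H-1\le p-2$ states other than $o$. So they miss some state $y\ne o$ of cycle 1.

Let $\ell=1$ at $y$ and $\ell=0$ elsewhere. Then $d^\star$ is still a minimizer at $o$. Choosing it at each visit gives average cost $1/p$, whereas cycle 2 has average cost $\ell^\star=0$.

To check the assumptions, set $\lambda=0$ on cycle 2. Define $\lambda$ on cycle 1 so that $L=1/p$ on each of its steps, which is possible because that cycle has total cost one. Take $\sigma=0$ on cycle 2, $\sigma=1/p$ elsewhere, and $\delta<1/p$. $\square$

For the second result, consider the plant on the circle

$$x^+=x+u,\qquad \mathbb X=\mathbb R/\mathbb Z,\qquad \mathbb U=[0,1],\tag{15}$$

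which is controllable in one step. Its costs will have the form

$$\begin{gathered}\ell(x,u)=\ell^\star+\lambda(x+u)-\lambda(x)+L(x,u),\\ L(x,\omega)=0,\qquad L(x,u)\ge\tfrac12(u-\omega)^2,\end{gathered}\tag{16}$$

with $\lambda$ and $L$ of class $C^\infty$. Such a problem is strictly dissipative with respect to the set $\{u=\omega\}$. The constant input $\omega$ attains the optimal average cost $\ell^\star$. For irrational $\omega$, this regime is quasi-periodic.

The next lemma provides a nonnegative change of cost that moves $\omega$ but vanishes at finitely many prescribed pairs.

**Lemma 5.** *Let $\omega$ be irrational and let $T\subset\mathbb X$ be finite. There are $\phi\in C^\infty(\mathbb X)$ and $\beta>0$ such that*

$$G(x,v):=1+\phi(x+\omega+v)-\phi(x)-v+\beta v^2\tag{17}$$

*satisfies $G(x,v)\ge v^2$ on $\mathbb X\times\mathbb R$, and $G(x,0)=0$ for $x\in T$.*

*Proof.* For $y\in T^+:=T\cup(T+\omega)$, let

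$$j(y):=\min\{i\ge0\mid y+i\omega\notin T\}.$$

This is finite because $\omega$ is irrational. We have $j(y+\omega)=j(y)-1$ for $y\in T$, and $j=0$ on $T^+\setminus T$.

Choose $r\in(0,1/4)$ such that the intervals $y+[-r,r]$, $y\in T^+$, are disjoint. Let $\xi$ be a smooth function supported in $(-r,r)$, with $\xi(t)=1-t^2$ near $0$ and $0\le\xi(t)<1$ for $t\ne0$. Define

$$\phi(y+t):=(j(y)+t)\,\xi(t)\qquad(y\in T^+,\ |t|\le r),$$

and $\phi=0$ elsewhere. Put $\psi(x):=1+\phi(x+\omega)-\phi(x)$ and $h(x):=\phi'(x+\omega)-1$.

If $x=y+t$ with $y\in T$ and $|t|\le r$, then $\psi(x)=1-\xi(t)$. For every other $x$, we have $\phi(x)\le r$ and $\phi(x+\omega)\ge-r$, so $\psi(x)>1/2$. Thus $\psi\ge0$, it vanishes exactly on $T$, and it equals $t^2$ near each zero.

The smooth function $h$ also vanishes on $T$. Hence $h^2\le C_0\psi$ for some $C_0$, and so $|hv|\le\psi+C_0v^2/4$. Taylor's formula now gives

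$$G(x,v)\ge\psi(x)-|h(x)v|+\big(\beta-\tfrac12\|\phi''\|_\infty\big)v^2\ge\big(\beta-\tfrac14C_0-\tfrac12\|\phi''\|_\infty\big)v^2.$$

Take $\beta$ large, and note that $G(x,0)=\psi(x)$. $\square$

**Proposition 4 (No exactness for quasi-periodic regimes).** *Consider any countable family of monotone schemes for the plant (15). There is a cost of the form (16), with $\omega$ irrational, on which all of them fail. More precisely, each scheme of the family admits $\eta>0$ such that all its closed-loop trajectories satisfy*

$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(x(t),u(t))\ge\ell^\star+\eta.$$

The family may, for instance, contain all the formulations listed after Definition 2, with all horizons and all rational weights.

*Proof.* Let $\mathcal Q_0$ be the set of tuples $(\omega,\ell^\star,\lambda,L)$, with $\omega\in(0,1)$ and $\lambda,L$ smooth, such that:

- $L(x,u)=\theta(u-\omega)^2$ for all $x$ and all $u$ near $\omega$, for some constant $\theta$;
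- $L(x,u)\ge\vartheta(u-\omega)^2$ everywhere, for some $\vartheta>1/2$.

This set is nonempty. Let $\mathcal Q$ be its closure in $\mathbb R^2\times C^\infty(\mathbb X)\times C^\infty(\mathcal Z)$. Then $\mathcal Q$ is completely metrizable, and each of its elements defines a cost of the form (16).

For a given scheme, let $\mathcal F\subset\mathcal Q$ be the set of tuples for which no minimizer at $x=0$ has first input $\omega$. Its complement is closed, by compactness of $D$ and continuity. So $\mathcal F$ is open. We show that it is dense.

*Step 1: a perturbation within $\mathcal Q_0$.* Fix a tuple in $\mathcal Q_0$ and write $v=u-\omega$. Choose $v_1>0$ such that $L=\theta v^2$ for $|v|\le2v_1$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[-v_1,v_1]$ and to $0$ outside $[-2v_1,2v_1]$.

For $G$ of the form (17), with any smooth $\phi$ and any $\beta\ge0$, define for $\epsilon>0$

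$$\ell_\epsilon:=\ell+\epsilon\,\chi(v)\,G(x,v),\qquad \theta_\epsilon:=\theta+\epsilon\beta,\qquad s:=\frac{\epsilon}{2\theta_\epsilon},$$

$$\omega_\epsilon:=\omega+s,\qquad \lambda_\epsilon:=\lambda+\epsilon\phi,\qquad \ell^\star_\epsilon:=\ell^\star+\epsilon-\theta_\epsilon s^2.$$

Let $L_\epsilon:=\ell_\epsilon-\ell_\epsilon^\star-\lambda_\epsilon(x+u)+\lambda_\epsilon(x)$. For $|v|\le v_1$,

$$L_\epsilon=\theta_\epsilon v^2-\epsilon v+\theta_\epsilon s^2=\theta_\epsilon(u-\omega_\epsilon)^2.$$

For $|v|\ge v_1$, the ratio $L_\epsilon/(u-\omega_\epsilon)^2$ converges uniformly to $L/v^2\ge\vartheta$ as $\epsilon\to0$. So the new tuple lies in $\mathcal Q_0$ for small $\epsilon$, and it converges to the original one. Since $s$ ranges over an interval, the elements of $\mathcal Q_0$ with irrational $\omega$ are dense in $\mathcal Q$.

*Step 2: density of $\mathcal F$.* Take such an element, and suppose that it is not in $\mathcal F$. Let $d^\star$ be a minimizer at $x=0$ with first input $\omega$. Apply Lemma 5 to the finite set of states $x$ for which $(x,\omega)$ is a predicted pair of $d^\star$. Use the resulting $G$ in Step 1, with $v_1$ so small that all the other predicted pairs of $d^\star$ have $|v|>2v_1$.

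Then $\ell_\epsilon\ge\ell$ everywhere, with equality at every predicted pair of $d^\star$. For small $\epsilon$, moreover,

$$\ell_\epsilon(0,\omega_\epsilon)\ge\ell(0,\omega_\epsilon)+\epsilon s^2.$$

Every decision $d$ with $u_0(0,d)=\omega_\epsilon$ therefore satisfies

$$J_{\ell_\epsilon}(0,d)>J_\ell(0,d)\ge J_\ell(0,d^\star)=J_{\ell_\epsilon}(0,d^\star).$$

So the perturbed tuple belongs to $\mathcal F$, and $\mathcal F$ is dense.

*Step 3: choice of the cost.* For each rational number, the tuples whose $\omega$ differs from it form an open dense set, by Step 1. Baire's theorem thus gives a tuple with irrational $\omega$ that lies in $\mathcal F$ for every scheme of the family.

*Step 4: the average loss.* Fix a scheme. The set of pairs $(x,u)$ such that $u$ is the first input of a minimizer at $x$ is closed, and it does not contain $(0,\omega)$. So for some $\zeta>0$, no closed-loop pair has both $\mathrm{dist}(x,0)\le2\zeta$ and $|u-\omega|\le\zeta$.

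Since $\omega$ is irrational, there is $\nu\ge1$ such that for every $x$, one of the points $x+i\omega$, $0\le i<\nu$, is within $\zeta$ of $0$. If $\nu$ consecutive inputs all satisfied $|u(t)-\omega|\le\zeta/\nu$, an excluded pair would be visited.

Every block of $\nu$ steps therefore has rotated cost at least $\zeta^2/(2\nu^2)$. By (3), the claim holds with $\eta=\zeta^2/(2\nu^3)$. $\square$

## 6 Illustrative example

The following example can be solved by hand. Let $x^+=u$, $\mathbb X=\mathbb U=[-2,2]$ and

$$\ell(x,u)=(|x|-1)^2+\max\{0,xu\}+u-x.$$

The optimal regime alternates between $1$ and $-1$, with $\ell^\star=0$. Assumptions 1–3 hold with $\lambda(x)=x$, $\sigma(x)=(|x|-1)^2$ and $M=C=1$. The rotated cost is $L(x,u)=\sigma(x)+\max\{0,xu\}$.

**Steady operation.** The best steady cost is $\min_x[(|x|-1)^2+x^2]=1/2$. Any controller that suppresses the oscillation loses at least this much per step in the limit.

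**Discounting.** Consider the objective $\sum_k w_k\ell(x_k,u_k)$ with $w_0>w_1\ge0$, which includes the linear discount of [14] at every horizon. At $x=-1$, its derivative with respect to $u_0$ at $u_0=1$ is

$$w_0-w_1+w_1\max\{0,u_1\}>0.$$

So $u_0=1$ is never selected there. By closedness of the set of minimizers, the closed loop avoids a neighborhood of the pair $(-1,1)$. Three consecutive steps with small enough $L$ would enter that neighborhood. The average cost is therefore strictly positive at every horizon.

**Proposed formulation.** Take $\mathcal P_1$ with $\alpha>1$ and any even $N\ge2$. By Lemma 2, every feasible arc has cost at least $\sigma(x)/N$. This value is attained by moving to a point of $\{\pm1\}$ with $xx_1\le0$, alternating, and returning to $x$ at step $N$.

Every minimizer thus has $S(0,q)\le\sigma(x)$, which forces $x_1\in\{\pm1\}$ and $xx_1\le0$. The closed loop reaches the optimal orbit in one step and follows it from then on.

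## 7 Conclusion

Penalizing the gap between the two ends of a prediction of free length gives an EMPC that converges exactly to the optimal periodic orbit. This holds under strict dissipativity with a Lipschitz storage function, local cost controllability and reachability, for large enough design parameters. No terminal constraint is imposed, and the period only has to fit within the horizon. A long horizon gives a nearly optimal transient, while a large weight allows a horizon of the order of the reachability time plus the period and the local controllability time.

For monotone memoryless schemes, no such guarantee is possible with a horizon shorter than the period, or for quasi-periodic regimes in general. The analysis assumes global minimizers and a single optimal orbit. Local solvers and competing optimal orbits are not covered.
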